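\documentclass[3p,preprint,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\def\F{{\cal F}}
\def\L{{\cal L}}
\def\sumi{\sum_{i=1}^n}

\begin{document}
\begin{frontmatter}

\title{On price limits under monotone completion of risk markets: A short proof of upper semicontinuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finitely many agents who hold liabilities in $\L_p$, $1\leq p<\infty$, and value them with coherent risk measures whose risk sets are bounded in the dual space and have a common point. Khajepour, Pritchard, Ralph and Zakeri (2025) \cite{KPRZ} proved that when the tradable events increase along a filtration generating all events, the set of optimal risk prices is weak* upper semicontinuous at the complete market. Their proof combines a perturbation theorem for optimization problems with martingale convergence. We prove the same theorem, under the same assumptions, from a decreasing sequence of compact sets and the fact that a probability measure is determined by its values on a generating field.
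\end{abstract}
\end{frontmatter}

\section{Introduction and background}

Firms in competitive industries depend on financial contracts to share the risks they face. The contracts on offer seldom distinguish every contingency, yet the complete market remains the usual benchmark. It is therefore natural to ask whether prices approach those of the benchmark as the contracts become finer.

The benchmark goes back to Arrow \cite{Arrow}, who showed how securities can support an optimal allocation of risk. Hart \cite{Hart} found that opening a further market, short of completeness, need not make agents better off. The picture is more orderly when agents use the coherent risk measures of Artzner et al.\ \cite{ADEH}. Cherny \cite{Cherny} and Ralph and Smeers \cite{RS} relate equilibrium among such agents to a single optimization problem, whose dual variables are the prices of risk.

Khajepour, Pritchard, Ralph and Zakeri \cite{KPRZ} complete such a market gradually, by splitting bundles of scenarios into smaller bundles. Their main limit result, Theorem 4 of \cite{KPRZ}, concerns an arbitrary probability space, a generating filtration, and risk sets that are bounded in $\L_q$ and have a common point. It says that any weak* neighbourhood of the set of complete-market prices eventually contains all the incomplete-market prices. Their proof, the only earlier one known to us, verifies the four hypotheses of a perturbation theorem of Bonnans and Shapiro \cite[Proposition 4.4]{BS}. Most of the effort goes into showing that the feasible sets have a closed graph. That step decomposes trades by conditional expectation, applies martingale convergence and H\"older's inequality, and treats finite and infinite limits of the market index separately.

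We show that these steps can be dropped. The constraint on prices says only that the agents agree on the price of each tradable bundle. Written in this way, the constraints are visibly closed and accumulate as the market grows, and agents who agree on all the bundles agree on every event. One application of compactness then gives the theorem. The tools are classical. Monotone relaxation is a familiar way to approximate infinite linear programs, as in Grinold \cite{Grinold} and Hern\'andez-Lerma and Lasserre \cite{HLL}, and the compactness step is the one behind the convergence of minimizers of increasing sequences of functions (see Dal Maso \cite{DalMaso}). Aggregation of constraints over a coarser $\sigma$-field appears in Wright \cite{Wright}. Our contribution is to notice how little is needed in the present model.

In Section \ref{sec:prelim} we lay out the model of \cite{KPRZ}, and in Section \ref{sec:social} we describe its social optimization problem and the associated prices. Section \ref{sec:conv} contains the main theorem and its proof, followed by some consequences and an example. The duality theorem that links prices with welfare is not used in the main proof; the appendix derives it from the Hahn--Banach theorem.

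\section{Markets in Bundled Securities: general probability space}

\subsection{Preliminaries}
\label{sec:prelim}

Fix a probability space $(\Omega,\F,P)$ and exponents $1\leq p<\infty$ and $1<q\leq\infty$ with $p^{-1}+q^{-1}=1$. Random variables that agree almost surely are identified. There are $n\geq2$ agents, and agent $i$ starts with a liability $Z_i\in\L_p$.

The markets are described by increasing $\sigma$-fields $\F_1\subseteq\F_2\subseteq\cdots$ whose union generates $\F$. Market $m$ allows trade in the $\F_m$-measurable payoffs in $\L_p$. Among these are the {\em bundles} $1_A$, $A\in\F_m$, which pay one unit if $A$ occurs. We put $\F_\infty=\F$, so that $m=\infty$ labels the complete market.

\medskip
{\bf Risk measures.}
Let $D_0=\{Y\in\L_1: Y\geq0,\ E[Y]=1\}$ be the set of probability densities. Agent $i$ has a {\em risk set} $D_i\subseteq D_0$, convex and closed in $\L_1$, and assigns to a liability $X\in\L_p$ the value
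\begin{equation}
r_i(X)=\max\{E[XY]:Y\in D_i\}.
\label{eq:risk}
\end{equation}

{\bf Assumptions.}
As in \cite{KPRZ}, the following hold for the rest of the paper.
\begin{enumerate}
\item Each $D_i$ is a bounded subset of $\L_q$.
\item The sets $D_1,\ldots,D_n$ have a common element.
\end{enumerate}
Closedness of $D_i$ in $\L_q$, which is also listed in \cite{KPRZ}, follows from its closedness in $\L_1$.

\medskip
{\bf The weak* topology.}
We give $\L_q$ the weakest topology in which $Y\mapsto E[XY]$ is continuous for every $X\in\L_p$, and give $\L_q^n$ the product topology. This is the weak* topology of $\L_q^n$ as the dual of $\L_p^n$. Being convex and closed in $\L_1$, the set $D_i$ is an intersection of half-spaces $\{Y:E[XY]\leq c\}$ with $X\in\L_\infty\subseteq\L_p$. It is therefore weak* closed. Bounded weak* closed sets are weak* compact (Banach--Alaoglu; see \cite[Chapter 3]{Rudin} for this and for the separation theorem just used). Hence
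$$D=D_1\times\cdots\times D_n\quad\hbox{is weak* compact.}$$

\subsection{The social optimization problem}
\label{sec:social}

Let $T_m$ be the space of balanced trades in market $m$, that is, of all $W=(W_1,\ldots,W_n)\in\L_p(\F_m)^n$ with $\sumi W_i=0$. Welfare is greatest when total risk is least, which leads to the problem
\begin{equation}
\inf\quad \sumi r_i(Z_i-W_i)\quad\hbox{s.t.}\quad W\in T_m .
\label{eq:social}
\end{equation}
The {\em prices of risk} in market $m$ are the optimal solutions $Y=(Y_1,\ldots,Y_n)$ of
\begin{equation}
\max\quad f(Y)=\sumi E[Z_iY_i]\quad\hbox{s.t.}\quad Y\in D,\quad E[Y_1|\F_m]=\cdots=E[Y_n|\F_m].
\label{eq:price}
\end{equation}
Write $\Phi(m)$, $S(m)$ and $v(m)$ for the feasible set, the optimal set and the optimal value of (\ref{eq:price}). For $m=\infty$ the constraint makes all the $Y_i$ equal. Thus $S(\infty)$ consists of the points $(Y_0,\ldots,Y_0)$ for which $Y_0$ maximizes $E[(\sumi Z_i)Y_0]$ over $\bigcap_{i=1}^nD_i$.

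By the definition of conditional expectation,
\begin{equation}
\Phi(m)=\bigl\{Y\in D:\ E[1_AY_i]=E[1_AY_j]\ \hbox{ for all }A\in\F_m\hbox{ and all }i,j\bigr\}.
\label{eq:bundles}
\end{equation}
Since $1_A\in\L_p$, each equation in (\ref{eq:bundles}) defines a weak* closed set. So the sets $\Phi(m)$ are weak* compact, and they decrease as $m$ increases. All of them contain $\Phi(\infty)$, which is non-empty by Assumption 2. As $f$ is weak* continuous, every $S(m)$ is non-empty.

\medskip
{\bf Interpretation.}
The number $E[1_AY_i]$ is the price that agent $i$ puts on the bundle $1_A$. Equation (\ref{eq:bundles}) asks for a single price for each bundle that can be traded.

\medskip
The next result, essentially Theorem 3 of \cite{KPRZ}, explains why solutions of (\ref{eq:price}) are called prices. Its proof is in the appendix.

\begin{theorem}
\label{th:duality}
Under Assumptions 1 and 2, for each $m\leq\infty$ the infimum in (\ref{eq:social}) equals $v(m)$. If $W^*$ attains this infimum and $Y^*\in S(m)$, then $r_i(Z_i-W_i^*)=E[(Z_i-W_i^*)Y_i^*]$ for every $i$.
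\end{theorem}

\subsection{Convergence of risk prices}
\label{sec:conv}

Give ${\mathbb N}\cup\{\infty\}$ the topology in which the neighbourhoods of $\infty$ are the sets that contain $\infty$ and all large integers. Upper semicontinuity at $\infty$ then takes the following form.

\begin{definition}
The multifunction $S$ is {\em upper semicontinuous at $\infty$} if, for each weak* open set $V\subseteq\L_q^n$ containing $S(\infty)$, we have $S(m)\subseteq V$ for all sufficiently large $m$.
\end{definition}

\begin{theorem}[Theorem 4 of \cite{KPRZ}]
\label{th:main}
Let $1\leq p<\infty$, let $(\F_m)$ be a filtration generating $\F$, and let Assumptions 1 and 2 hold. Then $S$ is upper semicontinuous at $\infty$.
\end{theorem}

We use the uniqueness theorem for measures: two probability measures that agree on a field of sets agree on the $\sigma$-field it generates \cite[Theorem 3.3]{Billingsley}.

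\begin{proof}[Proof of Theorem \ref{th:main}]
For finite $m$, let
$$K_m=\{Y\in\Phi(m): f(Y)\geq v(\infty)\}.$$
These sets are weak* compact and decreasing, by (\ref{eq:bundles}) and the continuity of $f$. Since $\Phi(m)\supseteq\Phi(\infty)$, we have $v(m)\geq v(\infty)$, and so $S(m)\subseteq K_m$.

Suppose that $Y$ lies in every $K_m$. By (\ref{eq:bundles}), the $n$ probability measures $A\mapsto E[1_AY_i]$ agree on the field $\bigcup_{m<\infty}\F_m$, and hence on $\F$. Thus $Y\in\Phi(\infty)$. As $f(Y)\geq v(\infty)$, it follows that $Y\in S(\infty)$.

Now let $V$ be a weak* open set containing $S(\infty)$. The compact sets $K_m\setminus V$ decrease, and we have just shown that their intersection is empty. They are therefore empty for all large $m$, and for such $m$ we have $S(m)\subseteq K_m\subseteq V$.
\end{proof}

{\bf Remark.}
The argument treats $p=1$ and $p>1$ alike. It extracts no subsequences, so it does not matter whether the weak* topology on $D$ is metrizable.

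\medskip
Particular choices of $V$ give the following statements. The first is Corollary 1 of \cite{KPRZ}.

\begin{corollary}
\label{cor:limits}
Under the hypotheses of Theorem \ref{th:main}, choose any $Y^m\in S(m)$ for each finite $m$. Then, as $m\to\infty$:
\begin{enumerate}
\item $\sumi E[W_iY_i^m]\to0$ for all $W_1,\ldots,W_n\in\L_p$ with $\sumi W_i=0$;
\item the optimal total risk in (\ref{eq:social}) is non-increasing and converges to its complete-market value;
\item if $S(\infty)$ is a single point $(Y_0,\ldots,Y_0)$, then $Y_i^m\to Y_0$ weak* for every $i$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:limits}]
Let $\epsilon>0$. For the first statement apply Theorem \ref{th:main} to $V=\{Y:|\sumi E[W_iY_i]|<\epsilon\}$, which contains every point with equal coordinates. For the second, $V=\{Y:f(Y)<v(\infty)+\epsilon\}$ gives $v(\infty)\leq v(m)<v(\infty)+\epsilon$ for large $m$. The values $v(m)$ are non-increasing because the $\Phi(m)$ decrease, and they are the values of (\ref{eq:social}) by Theorem \ref{th:duality}. For the third, let $V$ be any weak* open set containing the point.
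\end{proof}

{\bf Example 1.}
Theorem \ref{th:main} can fail for the norm topology, and a given complete-market price need not be a limit of incomplete-market prices. Take $\Omega=[0,1)$ with its Borel sets and Lebesgue measure, and let $\F_m$ be generated by the dyadic intervals of length $2^{-m}$. Two agents use $\hbox{CVaR}_{1/2}$, so that $p=1$ and $D_1=D_2=\{Y\in D_0:Y\leq2\}$. Their liabilities are $Z_1(\omega)=\omega$ and $Z_2=-Z_1$. The total liability is zero, so $S(\infty)$ contains $(Y_0,Y_0)$ for every $Y_0\in D_1$.

Put $X_m=Z_1-E[Z_1|\F_m]$. Its sign $R_m$ is $-1$ on the left half and $+1$ on the right half of each dyadic interval of length $2^{-m}$. For $Y\in\Phi(m)$,
$$f(Y)=E[X_m(Y_1-Y_2)]\leq2E[|X_m|],$$
with equality exactly when $Y_1-Y_2=2R_m$. Hence the only point of $S(m)$ is $Y^m=(1+R_m,1-R_m)$. For every $Y_0$ and $m$ we have $\|Y_1^m-Y_0\|_1+\|Y_2^m-Y_0\|_1\geq2$, so $Y^m$ stays away from $S(\infty)$ in norm. Moreover $Y_1^m+Y_2^m=2$, so no point of $S(\infty)$ other than $(1,1)$ is a weak* cluster point of $(Y^m)$.

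\appendix
\section{Proof of Theorem \ref{th:duality}}

The proof in \cite{KPRZ} rests on a minimax theorem of Fan \cite{Fan}. We use instead the standard Hahn--Banach argument for sublinear functions: if $g$ is real-valued and sublinear on a vector space and $Z$ is a point of that space, then some linear functional $\ell\leq g$ has $\ell(Z)=g(Z)$ (apply \cite[Theorem 3.2]{Rudin} to the span of $Z$).

\begin{proof}[Proof of Theorem \ref{th:duality}]
For $X\in\L_p^n$ and $Y\in\L_q^n$ write $\langle X,Y\rangle=\sumi E[X_iY_i]$, and set
$$r(X)=\sumi r_i(X_i)=\max_{Y\in D}\langle X,Y\rangle,\qquad g(X)=\inf_{W\in T_m}r(X-W).$$
The value of (\ref{eq:social}) is $g(Z)$, where $Z=(Z_1,\ldots,Z_n)$.

If $Y\in\Phi(m)$ and $W\in T_m$, conditioning on $\F_m$ gives
$$\langle W,Y\rangle=E\Bigl[\Bigl(\sumi W_i\Bigr)E[Y_1|\F_m]\Bigr]=0 .$$
Therefore $\langle X,Y\rangle\leq g(X)\leq r(X)$ for all $X$. It follows that $g$ is real-valued and that $v(m)\leq g(Z)$. Also, $g$ is sublinear because $r$ is sublinear and $T_m$ is a subspace.

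Choose a linear $\ell\leq g$ with $\ell(Z)=g(Z)$. Since $\ell\leq r$, Assumption 1 makes $\ell$ bounded, so $\ell=\langle\cdot,Y\rangle$ for some $Y\in\L_q^n$. This $Y$ lies in the weak* compact convex set $D$, since otherwise separation would give an $X$ with $\ell(X)>r(X)$. For $W\in T_m$ we have $\ell(\pm W)\leq g(\pm W)\leq r(0)=0$, so $\ell$ vanishes on $T_m$. Taking $W_i=1_A=-W_j$ with $A\in\F_m$ and $i\neq j$, and all other coordinates zero, shows by (\ref{eq:bundles}) that $Y\in\Phi(m)$. Hence $v(m)\geq\ell(Z)=g(Z)$, and the two values are equal.

Finally, for $W^*$ and $Y^*$ as in the statement,
$$\sumi E[(Z_i-W_i^*)Y_i^*]=f(Y^*)=v(m)=\sumi r_i(Z_i-W_i^*).$$
By (\ref{eq:risk}), each term of the first sum is at most the corresponding term of the last, so they are equal term by term.
\end{proof}

\end{document}
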